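# Quantized Consensus with One-Sided Link Failures: Polynomial Lower Bounds for Small-Alphabet Broadcasts with Identified Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average consensus among $N$ sensors that broadcast symbols from an alphabet of size $Q$ over directed links that fail independently. A link works with probability at most $p$, where $1/N\le p\le 1/2$, and expected degrees are at most $d\ge1$. The topology is otherwise arbitrary. Senders do not learn who heard them, but receivers learn who sent each packet, and memory and computation are unlimited. Let $\Lambda=pQ(dT)^{11}\ln^{12}N$. For uniformly random binary data and every $T$-iteration algorithm, we prove that the conditional mean, given the data, of any sensor output bounded by one is within $N^{-2}$ in $L^2$ of a polynomial of degree $O(\Lambda^{1/3}N)$. Hence, while $\Lambda$ is below an absolute constant, the mean-squared error (m.s.e.) for data $\pm b$ is $\Omega(b^2N^{-2}\Lambda^{-1/3})$. On the complete graph with $p=1/N$, accuracy $b/N$ therefore needs polynomially many iterations whenever $Q\le N^{1-\delta}$ for a fixed $\delta>0$. If the two directions of each link instead fail together, four symbols and $O(\ln^2N)$ iterations suffice. The proof adds complex-valued dither to the messages in order to decouple senders from receivers, at a cost that grows only additively in the exponent.

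**Keywords:** Consensus, quantized, random link failures, packet loss, lower bounds, dither, Fourier concentration

## I. Introduction

This paper asks how quickly a large network can compute an accurate average when messages are quantized and a sender cannot tell who received them. We begin with what is known.

**Literature review.** Early quantized consensus algorithms include [2], [3]. Kar and Moura [1] combined dithered quantization with random link failures. In their algorithm, smaller weights reduce the limiting m.s.e. but slow the convergence. A basic question is whether such a tradeoff belongs to the algorithm or to the problem.

When both endpoints know that an exchange took place, the sum of the states can be conserved [4]. One-bit messages then give exponential convergence on fixed graphs [5]. Under uniform random contacts, exact counting takes polylogarithmic time with reliable delivery [6], and constant-size messages suffice for two-way exchanges [7].

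Packet losses, however, are often one-sided and unacknowledged. Linear algorithms then converge to a random value near the average [8], [9], and [9] again observes a tradeoff between speed and accuracy. Exactness can be restored by coding over time [10] or by keeping running sums for each link [11]. These methods rely on hearing the same neighbor repeatedly, which takes about $1/p$ iterations if links work with probability $p$. Our concern is what can be done before then.

*Review of literature on lower bounds.* The bounds of [12]–[15] exploit narrow cuts or a large diameter. Uniform random gossip has neither. The lower bound of [16] for majority in that model is logarithmic, and the polynomial bound of [17] concerns information dissemination by agents without memory.

The closest results are those of Blanc [18] and Dinur [19]. Blanc bounds the information revealed by adaptively querying randomly sampled data items. His bound grows with the number of possible answers, and it is vacuous once an answer includes the identity of the item. Dinur allows identities, but treats a single reader with limited memory. In our setting the network as a whole soon holds all the information: on the complete graph, after $O(\ln N)$ iterations, every binary datum can have been received together with its label. The difficulty lies in combining the copies.

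**Contributions of this paper.** We prove that a tradeoff between accuracy and time is unavoidable when links are rare and one-sided and broadcasts use a small alphabet. Theorem 1 shows that, for a time polynomial in $1/(pQ)$ (up to factors of $d$ and $\ln N$), the conditional mean of every bounded sensor output is essentially a polynomial of sublinear degree in the data. Theorem 2 and Corollary 3 derive lower bounds for averaging and for majority. Proposition 4 shows that symmetric failures with the same mean Laplacian can be exponentially easier.

The lower bounds hold for every topology and every time-varying assignment of link probabilities within the stated limits. Sensors may use sender identities, unlimited memory, and shared randomness. We know of no earlier polynomial lower bound for averaging under uniform random gossip that allows these resources. Our bounds say nothing when $Q\ge1/p$ or when a sender tailors its message to each receiver, and we do not claim that the exponents are optimal.

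The proof borrows several ideas. Decomposition into product functions is the basis of the factorization norm method [20], and Gaussian width governs related decompositions of mean-field measures [21]. Shifting a Gaussian restricted to a convex body is familiar from the dual Sudakov inequality [22]. Lower bounds from Fourier concentration go back to [23]. The new step is a decomposition of one iteration of the network, obtained from two circularly symmetric complex perturbations of the messages.

**Organization of the paper.** Section II gives the model and the main results. Section III proves the decomposition. Section IV derives the consequences for consensus, and Section V concludes. The longer proofs are in the Appendices.

## II. Consensus with One-Sided Link Failures: Problem Statement

### A. Preliminaries: Notation and Average Consensus

There are $N\ge3$ sensors with data in $[-b,b]$ and average $r$. For the lower bounds it suffices to let sensor $n$ hold $bx_n$, where $\mathbf x$ is uniform on $\{\pm1\}^N$. Thus $r=\frac bN\sum_nx_n$.

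Every $F:\{\pm1\}^N\to\mathbb C$ has an orthogonal expansion $F(\mathbf x)=\sum_J\widehat F(J)\prod_{n\in J}x_n$. We write $F^{>D}$ for the part with $|J|>D$, $F^{\le D}$ for the rest, and $\|F\|_2^2=\mathbb E|F(\mathbf x)|^2$.

Let $\jmath=\sqrt{-1}$ and $\langle u,v\rangle=\sum_k\bar u_kv_k$. A standard complex Gaussian vector has independent entries with density $\pi^{-1}e^{-|u|^2}$. The letters $c,C,C_1$ denote positive absolute constants.

### B. Links and Algorithms

**Random link failures.** At iteration $i$, sensor $n$ hears sensor $l$ with probability $W_{nl}(i)$. For some $p\in[1/N,1/2]$ and $d\ge1$, we assume
$$W_{nl}(i)\le p,\qquad \sum_lW_{nl}(i)\le d,\qquad \sum_nW_{nl}(i)\le d. \tag{1}$$
Receptions are independent across iterations and receivers, and independent of the data. We allow either of two models.

- *Erasure model.* All directed links are independent.
- *Pull model.* The rows of $W(i)$ sum to one, and each sensor hears exactly one sender.

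All sensors may know the matrices $W(i)$ in advance.

**Algorithms.** The *history* of a sensor lists the packets it has received and when it received them. At iteration $i$, sensor $l$ chooses a probability vector $q_l(i)$ on an alphabet of size $Q\ge2$. This vector is an arbitrary function of $l$, $i$, the sensor's datum and history, and a random seed, which may be shared. Each sensor that hears $l$ receives a packet $(l,m)$, with $m$ drawn independently from $q_l(i)$.

A point mass $q_l(i)$ is an ordinary broadcast. A general $q_l(i)$ covers a finite quantizer with independent dither on each link, as in [1]. Silence counts as a symbol. An *output* of sensor $n$ is any function of its datum, its history after $T\ge1$ iterations, and the seed.

### C. Main Results

Define
$$\Lambda=pQ\,(dT)^{11}\ln^{12}N .$$
The first three results hold for every algorithm, in both link models.

**Theorem 1 (Low-degree structure).** *Let $\varphi$ be a complex output of a sensor with $|\varphi|\le1$, and let $F(\mathbf x)=\mathbb E[\varphi\mid\mathbf x]$. Then*
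$$\|F^{>D}\|_2\le N^{-2}\qquad\text{for } D=C_1\Lambda^{1/3}N .$$

**Theorem 2 (Probability of $\epsilon$-consensus).** *For every real output $\hat r$ of a sensor and every $\epsilon\ge b/N$,*
$$\mathbb P\big[|\hat r-r|\le\epsilon\big]\le C\,\frac{N\epsilon}{b}\,\Lambda^{1/6}. \tag{2}$$
*In particular, if $\Lambda\le c$, then $\mathbb E(\hat r-r)^2\ge c\,b^2N^{-2}\Lambda^{-1/3}$.*

**Corollary 3 (Majority).** *Let $N$ be odd. If a sensor outputs the sign of $r$ with probability at least $2/3$ for every $\mathbf x$, then $pQ(dT)^{11}\ln^{23}N\ge c$.*

For comparison, consider symmetric failures, which are the ones analyzed in [1].

**Proposition 4 (Symmetric failures).** *Suppose that at each iteration each pair of sensors is independently joined, in both directions, with probability $1/N$. Let $J\ge1$ be an integer and $0<\delta<1$. There is an algorithm with $Q=4$ and $O(J\ln(NJ/\delta))$ iterations such that, for all data in $[-b,b]^N$, with probability at least $1-\delta$ all sensors are within $b2^{-J}$ of $r$.*

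## III. Slotted Networks: Decomposition into Product Functions

We first study a *slotted network*. It runs for $K$ slots. In slot $i$, each sensor $n$ independently hears at most one sender, and hears $l$ with probability $W_{nl}(i)\le p$. All row and column sums of $W(i)$ are at most $1/2$. Both link models reduce to this one (Lemma 11).

We fix the seed. The bound of Theorem 10 below is preserved by averaging over it. Set
$$\eta=(pQK^2\ln N)^{1/3},\qquad \Gamma=512N\eta,\qquad \tau^2=\frac1{12K},\qquad \sigma^2=\frac K\eta .$$
Since $p\ge1/N$, we have $N\eta\ge N^{2/3}$.

Until Theorem 10, assume $\eta\le1/2048$. Then $\Gamma\le N/4$ and $Q\le N$. A history is a sequence whose entries are packets or the symbol $\emptyset$ for no reception. We extend the algorithm arbitrarily to impossible histories. The number $H$ of histories of any given length at most $K$ satisfies
$$\ln H\le K\ln(NQ+1)\le3K\ln N. \tag{3}$$

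### A. Atoms

For $f:\{\pm1\}\to\mathbb C$, let $\operatorname{av}f=(f(1)+f(-1))/2$ and $f^\circ=(f(1)-f(-1))/2$. For $\kappa\ge1$ define the norm
$$\|f\|_{(\kappa)}=\max\Big\{|f(1)|,\ |f(-1)|,\ \big(\operatorname{av}|f|^2+|f^\circ|^2/\kappa\big)^{1/2}\Big\}.$$
It satisfies
$$\max|f|\le\|f\|_{(\kappa)}\le\sqrt2\max|f|. \tag{4}$$

An *$(i,\kappa)$-atom* is a function of the data and of the histories $\mathbf h=(h_1,\dots,h_N)$ after $i$ slots, of the form
$$A(\mathbf x,\mathbf h)=\prod_{n=1}^Nf_n(x_n,h_n),\qquad \|f_n(\cdot,h)\|_{(\kappa)}\le1\ \text{ for all }n,h .$$

**Lemma 5.**

1) *If $w(\pm1)=\exp(\jmath\operatorname{Re}t_\pm-\tau^2|t_\pm|^2/4)$ with $t_\pm\in\mathbb C$, then $\|wf\|_{(\kappa+25K)}\le\|f\|_{(\kappa)}$.*

2) *Every $(0,\kappa)$-atom satisfies $\|A^{>D}\|_2\le e^{-D/(4\kappa)}$.*

*Proof.* 1) Each value of $w$ has the form $e^{\jmath\phi-\rho}$ with $\rho\ge0$ and $\phi^2\le48K\rho$. Since $2\rho e^{-\rho}\le1-e^{-2\rho}$,
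$$|1-w|^2=(1-e^{-\rho})^2+2e^{-\rho}(1-\cos\phi)\le25K(1-|w|^2).$$
Also $|(wf)^\circ|\le|f^\circ|+\big(\operatorname{av}(|1-w|^2|f|^2)\big)^{1/2}$. The Cauchy–Schwarz inequality gives
$$\frac{|(wf)^\circ|^2}{\kappa+25K}\le\frac{|f^\circ|^2}{\kappa}+\operatorname{av}\big((1-|w|^2)|f|^2\big).$$
Add $\operatorname{av}|wf|^2$ to both sides, and note that $|wf|\le|f|$.

2) The expansion of a product factorizes, so
$$\sum_J(1+1/\kappa)^{|J|}|\widehat A(J)|^2=\prod_n\big(\operatorname{av}|f_n|^2+|f_n^\circ|^2/\kappa\big)\le1 .$$
The claim follows from $\ln(1+1/\kappa)\ge1/(2\kappa)$. ∎

### B. One Slot: Complex Dither

Let $\mathcal P_i$ denote conditional expectation over slot $i$, given the data and the histories after $i-1$ slots. It does not increase the supremum norm.

Fix an $(i,\kappa)$-atom $A=\prod_nf_n$, and write $W=W(i)$. For a history $h$ of length $i-1$ and any $\nu\in\mathbb C^{NQ}$, define
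$$z_n(x,h;\nu)=f_n(x,h\emptyset)+\sum_{l,m}W_{nl}\,\nu_{lm}\big[f_n(x,h(l,m))-f_n(x,h\emptyset)\big].$$
Here $h\emptyset$ and $h(l,m)$ are the extensions of $h$ by one slot. The receivers are independent, so
$$(\mathcal P_iA)(\mathbf x,\mathbf h)=\prod_nz_n(x_n,h_n;q), \tag{5}$$
where $q=(q_{lm})$ collects the senders' probability vectors. The block $q_l$ depends only on $(x_l,h_l)$. The right side of (5) is not an atom, because every factor depends on all of $q$.

We measure the size of this product with
$$M(\nu)=\prod_nM_n(\nu),\qquad M_n(\nu)=\max\Big\{1,\ \max_h\|z_n(\cdot,h;\nu)\|_{(\kappa)}\Big\},$$
and with the seminorm
$$\|\xi\|_*=\sum_n\max_h\|z_n(\cdot,h;\xi)-z_n(\cdot,h;0)\|_{(\kappa)} .$$
Neither depends on $(\mathbf x,\mathbf h)$. Since $z_n$ is affine in $\nu$,
$$M(\nu+\xi)\le M(\nu)\,e^{\|\xi\|_*}. \tag{6}$$

We shall twice use the following consequence of the union bound. If $X_1,\dots,X_k$ are circular complex Gaussians with variances at most $v$, then, whatever their dependence,
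$$\mathbb E\max_a|X_a|^2\le v(1+\ln k). \tag{7}$$

Let $G$ be a standard complex Gaussian in $\mathbb C^{NQ}$. The variable $z_n(x,h;\sigma G)-z_n(x,h;0)$ has variance at most $4\sigma^2Q\sum_lW_{nl}^2\le2\sigma^2pQ$. By (3), (4) and (7),
$$\mathbb E\|\sigma G\|_*\le2N\sigma\sqrt{5pQK\ln N}\le5N\eta .$$
Hence $\sigma G$ lies in
$$\mathcal B=\{\xi:\|\xi\|_*\le10N\eta\}$$
with probability at least $1/2$.

**The dither.** Let $\xi$ be the sum of two independent copies of $\sigma G$, each conditioned to lie in $\mathcal B$. Let $g$ be an independent standard complex Gaussian in $\mathbb C^N$. Put
$$y_{lm}=(1+\tau g_l)\,q_{lm},\qquad \nu=y+\xi .$$
The law of $\nu-q$ is invariant under multiplication by any unit complex number, and it has all moments. Every homogeneous holomorphic polynomial of positive degree in $\nu-q$ therefore has mean zero. Thus
$$(\mathcal P_iA)(\mathbf x,\mathbf h)=\mathbb E\prod_nz_n(x_n,h_n;\nu). \tag{8}$$

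The large dither $\xi$ hides the symbol of each sender. It barely affects a receiver, which averages over many potential senders. The small dither $g$ is absorbed by the randomness of the links, and it damps the dependence on each datum. The next three lemmas make this precise. They are proved in Appendix A.

**Lemma 6.** *For every choice of probability vectors $q$, $\ \mathbb E\,M(\nu)^{3K}\le e^{3K\Gamma}$.*

**Lemma 7.** *For every such $q$, $\ \mathbb P[\operatorname{Re}\langle\nu,y\rangle>\sigma^2\Gamma]\le5e^{-16K\Gamma}$.*

Let $\varrho$ be the density of $\xi$, let $\gamma$ be the density of $\sqrt2\sigma G$, and let $\chi(t)=\min\{1,e^{-2(t-\Gamma)}\}$.

**Lemma 8.** *There are complex measures $\mu_\nu$ on $\mathbb C^{NQ}$, measurable in $\nu$ and of total variation at most $4e^\Gamma$, such that for all $\nu,y\in\mathbb C^{NQ}$,*
$$\varrho(\nu-y)\,\chi\big(\operatorname{Re}\langle\nu,y\rangle/\sigma^2\big)=\gamma(\nu)\int e^{\jmath\operatorname{Re}\langle\theta,y\rangle}\,\mu_\nu(d\theta).$$

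**Proposition 9 (One slot).** *For every $(i,\kappa)$-atom $A$,*
$$\mathcal P_iA=\sum_\alpha c_\alpha A_\alpha+R,$$
*where the sum is finite, the $A_\alpha$ are $(i-1,\kappa+25K)$-atoms, and*
$$\sum_\alpha|c_\alpha|\le e^{7\Gamma},\qquad \sup|R|\le2e^{\Gamma-8K\Gamma}.$$

*Proof.* Insert the cutoff $\mathbf 1\{M(\nu)\le e^{5\Gamma}\}\,\chi(\operatorname{Re}\langle\nu,y\rangle/\sigma^2)$ into the expectation (8). Call the result $B$, and let $R=\mathcal P_iA-B$. The product in (8) has modulus at most $M(\nu)$. Lemmas 6 and 7 give
$$|R|\le\mathbb E\big[M(\nu)\mathbf 1\{M(\nu)>e^{5\Gamma}\}\big]+5e^{5\Gamma-16K\Gamma}\le e^{5\Gamma-12K\Gamma}+5e^{5\Gamma-16K\Gamma}\le2e^{\Gamma-8K\Gamma}.$$

Given $g$, the vector $\nu$ has density $\varrho(\nu-y)$. By Lemma 8 and Fubini's theorem,
$$B=\int_{M(\nu)\le e^{5\Gamma}}\int\ \prod_nz_n(x_n,h_n;\nu)\ \,\mathbb E_g\big[e^{\jmath\operatorname{Re}\langle\theta,y\rangle}\big]\ \mu_\nu(d\theta)\,\gamma(\nu)\,d\nu .$$
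Let $t_n=\sum_m\bar\theta_{nm}q_{nm}$. For fixed $\theta$, this is a function of $(x_n,h_n)$ alone. The $g_n$ are independent, so
$$\mathbb E_g\big[e^{\jmath\operatorname{Re}\langle\theta,y\rangle}\big]=\prod_nw_n,\qquad w_n=\exp\big(\jmath\operatorname{Re}t_n-\tau^2|t_n|^2/4\big).$$
For fixed $(\nu,\theta)$, Lemma 5 shows that $\prod_n\big(w_nz_n/M_n(\nu)\big)$ is an $(i-1,\kappa+25K)$-atom. So $B$ is an integral of such atoms against a complex measure of total variation at most $e^{5\Gamma}\cdot4e^\Gamma\le e^{7\Gamma}$.

The atoms form a compact subset of a finite-dimensional space, invariant under unit scalars. By Carathéodory's theorem, the integral equals a finite combination with the same bound on its coefficients. ∎

### C. Iterating the Decomposition

**Theorem 10.** *In a slotted network, let $\varphi$ be an output with $|\varphi|\le1$, and let $F(\mathbf x)=\mathbb E[\varphi\mid\mathbf x]$. Then $\|F^{>D}\|_2\le3e^{-\Gamma}$ for $D=832K^3\Gamma$.*

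*Proof.* If $\eta>1/2048$, then $D>N$ and there is nothing to prove. Otherwise, by (4), $\varphi/2$ is a $(K,1)$-atom in which all other sensors have the factor $1$. Also $F=\mathcal P_1\cdots\mathcal P_K\varphi$.

Apply Proposition 9 to every atom in slots $K,K-1,\dots,1$. This writes $F$ as a combination of $(0,1+25K^2)$-atoms, with coefficients of total modulus at most $2e^{7K\Gamma}$, plus a remainder. The operators $\mathcal P_i$ do not enlarge remainders already incurred. The total remainder is therefore at most
$$\sum_{u=0}^{K-1}2e^{7u\Gamma}\cdot2e^{\Gamma-8K\Gamma}\le8e^{-6\Gamma-K\Gamma}\le e^{-K\Gamma}.$$
By Lemma 5, each final atom satisfies $\|A^{>D}\|_2\le e^{-D/(104K^2)}=e^{-8K\Gamma}$. Hence $\|F^{>D}\|_2\le3e^{-K\Gamma}$. ∎

The next lemma is proved in Appendix B.

**Lemma 11.** *In either link model, an algorithm with $T\le N$ iterations can be simulated on a slotted network with the same $p$ and $Q$ and with $K=T\lceil20d\ln N\rceil$. For every input, the two runs can be coupled so that their outputs differ with probability at most $N^{-8}$.*

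*Proof of Theorem 1.* Take $C_1\ge512$. We may assume $\Lambda\le1$, since otherwise $D>N$. Then $T\le N$, and Lemma 11 changes $F$ by at most $2N^{-8}$ at every point. The degree in Theorem 10 is
$$832\cdot512\,N(pQK^{11}\ln N)^{1/3}\le C_1\Lambda^{1/3}N$$
for a suitable absolute $C_1$. Finally, $3e^{-\Gamma}+2N^{-8}\le N^{-2}$, because $\Gamma\ge512N^{2/3}$. ∎

## IV. Consensus with One-Sided Link Failures: Accuracy and Time

### A. $\epsilon$-Consensus and Mean-Squared Error

*Proof of Theorem 2.* Let $S=\sum_nx_n$, $\hat S=N\hat r/b$, and $k=N\epsilon/b\ge1$. With $D$ as in Theorem 1, put $\omega_0=\frac\pi2\sqrt{2D/N}$. We show that
$$\mathbb P[|S-\hat S|\le k]\le16k\omega_0,$$
which gives (2). We may assume $k\omega_0\le1$.

Fix $\omega\in[\omega_0,\pi/2]$, and let
$$\psi(\mathbf x)=e^{\jmath\omega S}=\prod_n(\cos\omega+\jmath x_n\sin\omega).$$
Then $\|\psi^{\le D}\|_2^2$ is the probability that a binomial variable with parameters $(N,\sin^2\omega)$ is at most $D$. Its mean is at least $2D$, so Chernoff's bound gives $\|\psi^{\le D}\|_2\le e^{-D/8}$. This is at most $N^{-2}$, since $D\ge512N^{2/3}$.

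Apply Theorem 1 to $\varphi=e^{-\jmath\omega\hat S}$. By orthogonality,
$$\big|\mathbb E\,e^{\jmath\omega(S-\hat S)}\big|=|\mathbb E[F\psi]|\le\|F^{>D}\|_2+\|\psi^{\le D}\|_2\le2N^{-2}. \tag{9}$$

Let $L=\lfloor1/(k\omega_0)\rfloor\ge1/(2k\omega_0)$, and consider the Fejér kernel
$$\Phi(t)=\frac1L\Big|\sum_{u=0}^{L-1}e^{\jmath ut}\Big|^2=\sum_{|u|<L}\Big(1-\frac{|u|}L\Big)e^{\jmath ut}.$$
It is nonnegative, and $\Phi(t)\ge L\cos^2(1)\ge L/4$ for $|t|\le1/L$. The frequencies $u\omega_0$ with $1\le u<L$ lie in $[\omega_0,1]$. So (9) and its complex conjugate give $\mathbb E\,\Phi(\omega_0(S-\hat S))\le1+2LN^{-2}$. By Markov's inequality,
$$\mathbb P[|S-\hat S|\le k]\le4/L+8N^{-2}\le16k\omega_0 .$$

For the m.s.e., choose $\epsilon$ so that the right side of (2) equals $1/2$. This $\epsilon$ is at least $b/N$ when $\Lambda$ is below an absolute constant, and then the m.s.e. is at least $\epsilon^2/2$. ∎

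### B. Majority

*Proof of Corollary 3.* Run $O(\ln N)$ independent copies of the algorithm in succession, repeating the matrices $W(1),\dots,W(T)$. Let the sensor take a majority vote of its answers. The resulting algorithm errs with probability at most $N^{-2}$ on each input. Its conditional mean $F$ is thus within $2N^{-2}$ of $\operatorname{sign}S$ at every point.

The coefficient of $\prod_{n=1}^Nx_n$ in $\operatorname{sign}S$ has modulus [25, Sec. 5.3]
$$2^{-(N-1)}\binom{N-1}{(N-1)/2}\ge(2N)^{-1/2}>3N^{-2}.$$
The corresponding coefficient of $F$ therefore exceeds $N^{-2}$ in modulus. Theorem 1, applied with $O(T\ln N)$ iterations, forces $D\ge N$. This is the claim. ∎

### C. Tradeoffs

Consider the erasure model on the complete graph, with $p=1/N$ and $d=1$. By Theorem 2, reaching accuracy $b/N$ with probability $1/2$ at even one sensor requires
$$T\ge c\,\frac{(N/Q)^{1/11}}{(\ln N)^{12/11}}.$$
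If $T$ and $Q$ are both $N^{o(1)}$, the m.s.e. is at least $b^2N^{-5/3-o(1)}$. The same statements hold for uniform pull gossip. Polynomial time is also sufficient for binary data: if every sensor repeats its datum for $O(N\ln N)$ iterations, then with high probability every sensor hears every other.

Now keep all link probabilities, and hence the mean Laplacian, but let the two directions of each link fail together. Proposition 4, proved in Appendix C, gives accuracy $bN^{-a}$ in $O(\ln^2N)$ iterations for each fixed $a>0$. The mean Laplacian therefore does not determine the time needed for accurate quantized consensus, even up to a polynomial.

## V. Conclusion

With rare, independent, one-sided links and small-alphabet broadcasts, high accuracy requires a time polynomial in $1/(pQ)$, up to degree and logarithmic factors. Sender identities, memory, shared randomness and the choice of topology do not remove this cost. The reason is that, until then, the conditional mean of every bounded output is close to a polynomial of sublinear degree in the data. The optimal exponents remain open, as do the cases of receiver-specific messages and of alphabets with $Q\ge1/p$.

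## Appendix A: Proofs of Lemmas 6, 7 and 8

*Proof of Lemma 6.* Fix $n$ and $h$. Define a probability distribution $\lambda$ on $\{\emptyset,1,\dots,N\}$ by $\lambda(l)=W_{nl}$ and $\lambda(\emptyset)=1-\sum_lW_{nl}\ge1/2$. Put
$$k(\emptyset)=f_n(\cdot,h\emptyset),\qquad k(l)=\sum_mq_{lm}f_n(\cdot,h(l,m)).$$
Each of these functions on $\{\pm1\}$ has $\|\cdot\|_{(\kappa)}$-norm at most one. Also put
$$u_n(l)=\tau g_l,\qquad u_n(\emptyset)=-\frac{\tau}{\lambda(\emptyset)}\sum_lW_{nl}g_l .$$
Then $\mathbb E_\lambda u_n=0$ and $z_n(\cdot,h;y)=\mathbb E_\lambda[(1+u_n)k]$.

Let $u_{n,h}$ be the orthogonal projection of $u_n$, in $L^2(\lambda)$, onto the span of the constant $1$ and the complex conjugates of the two coordinates of $k$. This subspace has dimension at most three and does not depend on $g$. The projection preserves both $\mathbb E_\lambda u_n$ and $\mathbb E_\lambda[u_nk]$. Therefore
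$$\|z_n(\cdot,h;y)\|_{(\kappa)}\le\mathbb E_\lambda|1+u_{n,h}|\le\big(1+\|u_{n,h}\|_{L^2(\lambda)}^2\big)^{1/2}.$$
It follows that $\ln M(y)\le Y^2/2$, where
$$Y(g)^2=\sum_n\max_h\|u_{n,h}\|_{L^2(\lambda)}^2$$
and each term uses the distribution $\lambda$ of its own receiver. The function $Y$ is a seminorm in $g$.

By Cauchy–Schwarz and $\sum_lW_{nl}\le\lambda(\emptyset)$,
$$\|u_n\|_{L^2(\lambda)}^2\le2\tau^2\sum_lW_{nl}|g_l|^2. \tag{10}$$
We use (10) in two ways.

First, the linear map $g\mapsto u_n$ has squared norm at most $2\tau^2p$. In an orthonormal basis, each coordinate of $u_{n,h}$ is thus a circular Gaussian of variance at most $2\tau^2p$. By (3) and (7),
$$\mathbb EY^2\le6\tau^2pN(1+\ln3H)\le3pN\ln N\le3N\eta .$$

Second, summing (10) over $n$ and using the column sums gives $Y(g)\le\sqrt2\tau\|g\|$. So $Y$ is $\tau$-Lipschitz as a function of the standard real Gaussian vector $\sqrt2g\in\mathbb R^{2N}$. The Gaussian concentration inequality [24, Thm. 5.6] states that such a function satisfies
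$$\mathbb P[Y>\mathbb EY+t]\le e^{-t^2/(2\tau^2)}=e^{-6Kt^2},\qquad t\ge0 .$$
Hence $\mathbb E\exp\big(3K(Y-\mathbb EY)_+^2\big)\le2$. Since $Y^2/2\le(\mathbb EY)^2+(Y-\mathbb EY)_+^2$, we obtain $\mathbb EM(y)^{3K}\le2e^{3K\cdot3N\eta}$.

Finally, $\|\xi\|_*\le20N\eta$ always. By (6),
$$\mathbb EM(\nu)^{3K}\le2e^{3K\cdot23N\eta}\le e^{3K\Gamma}. \qquad∎$$

*Proof of Lemma 7.* We have $\|y\|^2\le2N+2\tau^2\|g\|^2$. Since $\mathbb Ee^{\|g\|^2/2}=2^N$ and $\Gamma\le N/4$,
$$\mathbb P[\|y\|^2>4N]\le2^Ne^{-6KN}\le e^{-20K\Gamma}.$$
Now fix $y$ with $\|y\|^2\le4N$. Then $\|y\|^2/\sigma^2\le v:=\Gamma/(128K)$. The event in the lemma therefore implies $\operatorname{Re}\langle\xi,y\rangle/\sigma^2>\Gamma/2$.

The law of $\xi$ is at most four times the law of $\sqrt2\sigma G$. Under the latter, $\operatorname{Re}\langle\xi,y\rangle/\sigma^2$ is a centered real Gaussian with variance at most $v$. The conditional probability of the event is thus at most $4e^{-\Gamma^2/(8v)}=4e^{-16K\Gamma}$. ∎

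*Proof of Lemma 8.* Let $Z=\mathbb P[\sigma G\in\mathcal B]\ge1/2$, and let
$$\psi_\sigma(u)=\big(2/(\pi\sigma^2)\big)^{NQ/2}e^{-\|u\|^2/\sigma^2}.$$
This function has unit norm in $L^2(\mathbb C^{NQ})$.

The value $\varrho(\nu-y)$ is a convolution integral of two restricted Gaussian densities. Write their arguments as $\nu/2-u$ and $\nu/2+u-y$, and use
$$\|\tfrac\nu2-u\|^2+\|\tfrac\nu2+u-y\|^2=\tfrac12\|\nu\|^2-\operatorname{Re}\langle\nu,y\rangle+\|u\|^2+\|u-y\|^2 .$$
With $t=\operatorname{Re}\langle\nu,y\rangle/\sigma^2$, this gives
$$\varrho(\nu-y)=Z^{-2}\,\gamma(\nu)\,e^{t}\int a_\nu^-(u)\,a_\nu^+(u-y)\,du,\qquad a_\nu^\pm(u)=\mathbf 1_{\mathcal B}(\tfrac\nu2\pm u)\,\psi_\sigma(u). \tag{11}$$
Both $a_\nu^\pm$ are integrable and have $L^2$ norm at most one. By Plancherel's theorem and Cauchy–Schwarz, the integral in (11), as a function of $y$, is the Fourier transform of a function with $L^1$ norm at most one.

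Furthermore,
$$e^t\chi(t)=e^{\Gamma-|t-\Gamma|}=e^\Gamma\int_{\mathbb R}\frac{e^{\jmath s(t-\Gamma)}}{\pi(1+s^2)}\,ds .$$
As a function of $y$, this is the Fourier transform of a measure of total variation at most $e^\Gamma$, carried by the points $s\nu/\sigma^2$.

Let $\mu_\nu$ be $Z^{-2}$ times the convolution of these two measures. The construction is explicit and measurable in $\nu$. ∎

## Appendix B: Proof of Lemma 11

Replace each iteration by $L=\lceil20d\ln N\rceil$ slots. Each sender uses the same probability vector in all of them.

*Pull model.* Use the slot matrix $W/(2d)$, and let each receiver keep the first packet it gets. Given that there is one, it has the correct law. There is none with probability at most $e^{-L/(2d)}\le N^{-10}$.

*Erasure model.* Use the slot probabilities
$$W'_{nl}=\frac{-\ln(1-W_{nl})}{4d}\le\frac{W_{nl}}{2d}.$$
Each receiver draws, as part of the seed, an independent Poisson variable $U$ with mean $4d$. It listens to the first $U$ slots and keeps the first packet from each distinct sender.

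With an unlimited supply of slots, the numbers of packets from different senders would be independent Poisson variables with means $-\ln(1-W_{nl})$. The retained packets would then have exactly the law of the erasure model. The limit of $L$ slots matters only if $U>L$, which has probability at most $e^{4d(e-1)-L}\le N^{-10}$.

In both cases the slot matrices have entries at most $p$, and row and column sums at most $1/2$. A sensor continues arbitrarily after a failure. A union bound over the $NT\le N^2$ pairs of a receiver and an iteration completes the proof. ∎

## Appendix C: Proof of Proposition 4

The algorithm combines a sum-preserving update [4], a shrinking scale [5], and the sine coupling of Kuramoto [26]. Sensor $n$ keeps a state $v_n$, initially its datum.

Stage $k=0,\dots,J-1$ has scale $w=2b\,2^{-k}$ and lasts $L$ iterations, during which the states are held fixed. At each iteration, sensor $l$ broadcasts two fresh random signs $s_l,c_l$ with means $\sin(v_l/w)$ and $\cos(v_l/w)$. Sensor $n$ computes
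$$X_n=\sum_{l\text{ heard by }n}(s_lc_n-c_ls_n).$$
At the end of the stage, it adds to $v_n$ the product of $w$ and the mean of its $L$ values of $X_n$. The links are symmetric, so $\sum_nX_n=0$, and the states always have average $r$.

Suppose that all pairwise differences of states are at most $w$ at the start of a stage. This holds for $k=0$. We have
$$\mathbb EX_n=\frac1N\sum_l\sin\frac{v_l-v_n}{w},$$
and $|\sin t-t|\le1/6$ for $|t|\le1$. Hence $|v_n+w\,\mathbb EX_n-r|\le w/6$.

Given the states, the $L$ values of $X_n$ are independent and identically distributed. Each has modulus at most twice a binomial variable of mean at most one, so $\mathbb Ee^{|X_n|}\le\exp(e^2-1)$. By Bernstein's inequality, their mean differs from $\mathbb EX_n$ by more than $1/12$ with probability at most $2e^{-cL}$.

If no sensor has such a deviation, all new states are within $w/4$ of $r$, and the hypothesis holds for the next stage. After the last stage the error is at most $b2^{-J}$. The total failure probability is at most $2NJe^{-cL}$, which is at most $\delta$ for a suitable $L=O(\ln(NJ/\delta))$. ∎
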